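\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bT}{\mathbf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Learning the Composition of Word Embeddings\\ from Phrase Frequencies Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the syntactic RAND-WALK model of Frandsen and Ge, a two-word phrase has the vector $v_a+v_b+T(v_a,v_b,\cdot)$, and the tensor $T$ is learned from the words that surround the phrase. We ask whether these context words are needed, and show that generically they are not. Given $n$ generic word embeddings in $\R^d$, the probabilities of the phrases themselves determine almost every $T$ uniquely once $n\ge d^{3/2}+5d$, and fail to do so when $n\le d^{3/2}$. This holds in the exact model, with no approximation of its partition functions. We characterize the tensors that remain ambiguous with an infinite vocabulary. They include the cross products and form a set of codimension exactly $3d^2-5d+8$. Finally, for Gaussian embeddings, we give a spectral algorithm that recovers a typical tensor with vanishing relative error when $n$ exceeds $d^{3/2}$ by a polylogarithmic factor.
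\end{abstract}

\section{Introduction}

Word embeddings rest on the idea that the meaning of a word can be read from its neighbors. Work on composition usually applies the same idea one level up: to learn what ``complex number'' means, look at the words that appear near that phrase. This calls for statistics of three words at a time, which are much sparser than statistics of two.

\citet{FG} gave this approach a theoretical basis. In their syntactic RAND-WALK model, a phrase $[a,b]$ is represented by $v_a+v_b+T(v_a,v_b,\cdot)$, where $v_a,v_b\in\R^d$ are word embeddings and $T$ is a $d\times d\times d$ composition tensor. They showed that $T$ is approximately the core of a Tucker decomposition of a three-word PMI tensor. Their implementation first trains the embeddings and then fits $T$ to counts of phrases with context words. They suggest that the sparsity of these counts may explain some of the errors they observe.

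In this paper we ask what can be learned if the context word is dropped. We are given the embeddings and the probability of each phrase, and nothing about where the phrase is used. \emph{Does the frequency of phrases determine their meaning?}

There is reason to doubt it. By Theorem 1 of \citet{FG}, the log-probability of $[a,b]$ is approximately $\|v_a+v_b+T(v_a,v_b,\cdot)\|^2/2d$ plus a term that does not depend on $b$. Frequency therefore reflects the \emph{length} of the phrase vector, whereas meaning lies in its \emph{direction}. For instance, in $\R^3$ the compositions $x+y+x\times y$ and $x+y-x\times y$ always have the same length.

Our main result is that the answer is nevertheless yes (Theorem~\ref{thm:main}). With $n$ words there are about $n^2$ phrase probabilities and $d^3$ unknowns, so $n>d^{3/2}$ is necessary. We prove that $d^{3/2}+5d$ generic words suffice for almost every tensor. The uniqueness is global, and it concerns the exact probabilities of the model. These are transcendental functions of $T$, and each depends on the whole vocabulary through the partition functions.

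We then study how far the cross product example extends. With an infinite vocabulary, two tensors are confused exactly when their difference is an alternating form whose values are orthogonal to those of their sum. We compute the dimension of the set of tensors for which this happens (Theorem~\ref{thm:twins}).

Finally, we show that approximate recovery is efficient close to the threshold (Theorem~\ref{thm:alg}). The algorithm forms two weighted averages of the phrase probabilities and uses the leading eigenvectors of one to filter the other.

\subsection{Related work}

\paragraph{Generative models for embeddings}
RAND-WALK is due to \citet{Arora}. \citet{BYK} extend its co-occurrence formula to $k$ words, and \citet{LYC} prove rates for estimating PMI in a related model. Neither involves a composition tensor. The closest work is \citet{FG}. Their approximate formula for phrase probabilities is our starting point, but their recovery statement uses triples. We know of no earlier result on whether pairs determine $T$.

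\paragraph{Learning composition}
\citet{BZ} fit composition maps to the observed context vectors of phrases, and \citet{BVA} use one tensor for all adjectives. Two empirical works are nearer to our question. \citet{PFC} train verb tensors to output the plausibility of a sentence. \citet{VMZB} predict the acceptability of a phrase from properties of its composed vector, including its length. We prove a converse within a generative model: the phrase vectors can be recovered from how likely the phrases are.

\paragraph{Identifiability and phase retrieval}
Jacobian rank is a standard test for local identifiability; see \citet{HKL} for latent syntactic models. Comparing tangent spaces at two solutions to prove global uniqueness is an idea from the study of tensor decompositions \citep{CO}. Those criteria concern secant varieties and do not apply here. Our matrix $\hat G$ below is an analogue of spectral initialization in phase retrieval \citep{NJS}. Guarantees for low-rank recovery from quadratic measurements, such as \citet{KRT}, assume independent measurement vectors, whereas our $n^2$ measurements are built from only $n$ vectors. That the partial transpose of a random low-rank projection is small is known from quantum information \citep{Mon}.

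\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A tensor $T\in\R^{d\times d\times d}$ is identified with the form $T(x,y,z)=\sum T_{ijk}x_iy_jz_k$. Leaving arguments open gives a vector $T(x,y,\cdot)$ or a matrix $T(x,\cdot,\cdot)$. The \emph{slices} of $T$ are $T_i=T(e_i,\cdot,\cdot)$. For a matrix $\Lambda$, the tensor $e_l\otimes\Lambda$ has $l$-th slice $\Lambda$ and all other slices zero. A tensor is \emph{alternating} if it changes sign whenever two arguments are exchanged. We write $v_a(l)$ for a coordinate of an embedding, and $Df(T)[X]$ for the derivative of $f$ at $T$ in direction $X$.

\paragraph{The model}
There are $n$ words with embeddings $v_w\in\R^d$. For $z\in\R^d$ let
\[
Z(z)=\sum_w e^{\inner{v_w,z}},\qquad \pi_w(z)=e^{\inner{v_w,z}}/Z(z),
\]
and for $x\in\R^d$ let $M_x=I+T(x,\cdot,\cdot)$. In the stationary syntactic RAND-WALK model, the discourse vector $c$ is uniform on the unit sphere. A phrase is generated by drawing a root word $a$ from $\pi(c)$ and then a second word $b$ from $\pi(M_{v_a}c)$. The \emph{phrase table} $p(T)$ is thus the $n\times n$ matrix
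\begin{equation}\label{eq:table}
p_{ab}(T)=h_{ab}(M_{v_a}),\qquad h_{ab}(M)=\E_c[\pi_a(c)\,\pi_b(Mc)].
\end{equation}
The embeddings are known throughout. We write
\[
F_T(x,y)=\|x+y+T(x,y,\cdot)\|^2=\|x+M_x^\top y\|^2 .
\]

\paragraph{Generic properties}
``Almost every'' refers to Lebesgue measure. The table is a real-analytic function of the embeddings and $T$ jointly. We often use the fact that an analytic function on a connected open set either vanishes identically or has a zero set of measure zero. In particular, an analytic matrix attains its maximum rank almost everywhere.

\section{Identifiability from phrase frequencies}\label{sec:ident}

This section treats first a finite vocabulary and then the infinite limit. The proofs are in Appendix~\ref{app:ident}.

\subsection{The vocabulary threshold}

Row $a$ of the table sees $T$ only through $\sum_l v_a(l)T_l$. Hence changing one slice has an effect of a special form:
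\begin{equation}\label{eq:slice}
Dp_{ab}(T)[e_l\otimes\Lambda]=v_a(l)\,Dh_{ab}(M_{v_a})[\Lambda].
\end{equation}
The key property is that such changes can be recognized from their effect on the table.

\begin{definition}\label{def:rigid}
For given embeddings, $T$ is \emph{rigid} if every $d$-tuple of tensors $X^{1},\dots,X^{d}$ satisfying
\begin{equation}\label{eq:rigid}
v_a(l')\,Dp_{ab}(T)[X^{l}]=v_a(l)\,Dp_{ab}(T)[X^{l'}]\qquad\text{for all }a,b,l,l'
\end{equation}
has the form $X^l=e_l\otimes\Lambda$ for a single matrix $\Lambda$.
\end{definition}

\begin{lemma}\label{lem:rigid}
Let $d\ge3$ and $n\ge d^{3/2}+5d$. For almost every choice of embeddings, almost every tensor is rigid.
\end{lemma}

If uniqueness failed on a set of positive measure, there would be a local analytic map sending each tensor to another with the same table. Rigidity will force this map to be affine, with the same linear part on every slice. The next lemma rules out such maps. We say the embeddings are in \emph{general position} if they are nonzero and distinct, they affinely span $\R^d$, and the differences $v_w-v_{w'}$ for distinct unordered pairs $\{w,w'\}$ are never parallel.

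\begin{lemma}\label{lem:affine}
Suppose the embeddings are in general position. Define $\Theta$ by $\Theta(T)_i=\mathcal BT_i+\Delta_i$, where $\mathcal B$ is an invertible linear map on $\R^{d\times d}$ and the $\Delta_i$ are matrices. If $p(\Theta(T))=p(T)$ for all $T$, then $\Theta$ is the identity.
\end{lemma}

Together the lemmas give our main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge 3$.
\begin{enumerate}
\item If $n\ge d^{3/2}+5d$, then for almost every choice of embeddings and almost every $T$, the only tensor $T'\in\R^{d\times d\times d}$ with $p(T')=p(T)$ is $T$.
\item If $n(n-1)<d^3$, then for every choice of embeddings and almost every $T$, the tensors $T'$ with $p(T')=p(T)$ include a manifold of dimension at least $d^3-n(n-1)$.
\end{enumerate}
\end{theorem}

For $d=300$, uniqueness fails with $5{,}196$ words and holds with $6{,}697$. For comparison, \citet{FG} use a vocabulary of $68{,}279$ words.

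\subsection{Ambiguous tensors}

In the prior of the model, embeddings are independent copies of $s\hat v$, where $\hat v\sim N(0,I)$ and $s$ is an independent bounded positive scalar. Let $g(t)=\E_s e^{s^2t/2}$. Fix $d$, $v_a=x$ and $v_b=y$, and draw the other embeddings from the prior. By the uniform law of large numbers, $n^2p_{ab}(T)$ converges almost surely to
\[
p^\infty_T(x,y)=\E_c\left[\frac{\exp(\inner{x,c}+\inner{y,M_xc})}{g(1)\,g(\|M_xc\|^2)}\right].
\]

\begin{definition}
Distinct tensors $T,T'$ are \emph{twins} if $p_T^\infty=p_{T'}^\infty$.
\end{definition}

\begin{theorem}\label{thm:twins}
For distinct tensors $T,T'$, the following are equivalent:
\begin{enumerate}
\item[(i)] $T$ and $T'$ are twins;
\item[(ii)] $F_T=F_{T'}$;
\item[(iii)] $T-T'$ is alternating, and $\inner{(T-T')(x,y,\cdot),(T+T')(x,y,\cdot)}=0$ for all $x,y$.
\end{enumerate}
For $d\ge3$, the tensors that have a twin form a semialgebraic set of codimension exactly $3d^2-5d+8$.
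\end{theorem}

So although the length $F_T$ gives only an approximation to the log-probabilities, it carries exactly the same information as the limiting table, for every law of $s$.

Every nonzero alternating tensor is a twin of its negative, which composes the two words in the opposite order. Twins can also come in continuous families. If $\Psi$ is a nonzero complex alternating form on $\mathbb C^m=\R^{2m}$, the tensors $\mathrm{Re}(e^{i\theta}\Psi)$ form a circle of twins. The cross products on $\R^7$ form the seven-dimensional family $O(7)/G_2$ \citep[see][]{Bry}, and all have $F_T=\|x+y\|^2+\|x\|^2\|y\|^2-\inner{x,y}^2$.

On the other hand, a commutative composition, such as the elementwise product or circular convolution, never has a twin. Averaging (iii) over Gaussian $x,y$ gives $\|T\|_F=\|T'\|_F$, while a commutative $T$ is orthogonal to every alternating tensor.

\section{Learning}\label{sec:learn}

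Theorem~\ref{thm:main} does not give an algorithm. One could fit $F_T$ as a general polynomial of degree two in each argument, but this has order $d^4$ coefficients and needs order $d^2$ words. We now show that about $d^{3/2}$ words are enough. The proofs are in Appendix~\ref{app:learn}.

In this section the embeddings are independent $N(0,I)$ vectors, which is the case $s=1$ of the prior. Let $\bT$ be the $d^2\times d$ matrix with entries $\bT_{ij,k}=T_{ijk}$. Let $G=\bT\bT^\top$, and define its partial transpose by $G^\Gamma_{ij,i'j'}=G_{ij',i'j}$.

\begin{definition}\label{def:reg}
The tensor $T$ is \emph{$(K,\eta)$-regular} if
\[
\max_{\|x\|=\|y\|=\|z\|=1}|T(x,y,z)|\le\frac K{\sqrt d},\qquad
\sigma_{\min}(\bT)\ge\frac1K,\qquad
\|G^\Gamma\|+\Big\|\sum_iT_i^2\Big\|\le\eta .
\]
\end{definition}

We regard $K\ge2$ as a constant. The notation $O(\cdot)$ hides factors depending on $K$, and $\tilde O(\cdot)$ also hides powers of $\log d$. The first condition makes $\|T(v_a,\cdot,\cdot)\|=O(1)$, the scaling discussed by \citet{FG}. The second makes $T(v_a,v_b,\cdot)$ comparable in mean square to $v_a+v_b$. Some further condition is needed because of twins, and the third plays that role. Section~\ref{sec:verify} shows that random tensors satisfy all three.

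\paragraph{Algorithm}
The input is the embeddings and a table $\hat p$ with $|\hat p_{ab}-p_{ab}|\le n^{-2}(nd)^{-1/2}$. Polynomially many independent phrases give this accuracy. Fix a smooth function $\phi:\R\to[0,1]$ that equals $1$ on $[K^{-2},K^2]$ and vanishes outside $[K^{-2}/2,2K^2]$. Fix disjoint sets $V_1,\dots,V_4$ of $r=\lfloor n/4\rfloor$ words each. Put $Y_{ab}=d(n^2\hat p_{ab}-1)$ and $H_x=xx^\top-I$. Using Kronecker products, compute
\[
\hat G=\frac1{r^2}\sum_{a\in V_1,b\in V_2}Y_{ab}\,H_{v_a}\otimes H_{v_b},\qquad
\hat S=\frac1{r^2}\sum_{a\in V_3,b\in V_4}Y_{ab}\,v_a\otimes H_{v_b}.
\]
Output $\hat\bT=\phi(\hat G)\hat S$, where $\phi$ is applied to the eigenvalues of $\hat G$.

\medskip
The matrix $\hat G$ estimates $G$, which determines $\bT$ up to an orthogonal matrix on the right. The matrix $\hat S$ supplies that orthogonal matrix. It also carries a great deal of noise, which the filter removes.

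The signal in $\log p_{ab}$ has size $d^{-1/2}$ here. The error term of \citet{FG} is $O(\log n/\sqrt d)$ in this regime, so we need a finer expansion. Let
\[
Q(x,y)=\tfrac12\big(F_T(x,y)-d-\|M_x\|_F^2\big).
\]

\begin{lemma}\label{lem:expand}
Let $T$ be $(K,\eta)$-regular and $d^{3/2}\le n\le d^K$. There is a function $R(x,y)$, depending only on $T$, with $\sup|R|=\tilde O(1)$, such that with probability $1-d^{-\omega(1)}$, for all $a\ne b$,
\[
Y_{ab}=Q(v_a,v_b)+R(v_a,v_b)\pm\tilde O\big(\sqrt{d/n}\big).
\]
\end{lemma}

\begin{theorem}\label{thm:alg}
For each $K$ there is a constant $C$ with the following property. Let $T$ be a fixed $(K,\eta)$-regular tensor with $\eta\le1/(4K^2)$, and let $d^{3/2}\log^Cd\le n\le d^K$. Then with probability $1-o(1)$ over the embeddings, as $d\to\infty$,
\[
\frac{\|\hat T-T\|_F}{\|T\|_F}\le O(\eta)+\tilde O\Big(\frac{d^{3/2}}n+\frac1{\sqrt d}\Big).
\]
\end{theorem}

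\section{Verification of the assumptions}\label{sec:verify}

We check Definition~\ref{def:reg} for random tensors. We have not tested it on tensors trained from text, and we have not tried to optimize the number of observed phrases.

\begin{corollary}\label{cor:random}
Let $T$ have independent $N(0,d^{-2})$ entries, independent of the embeddings. With probability $1-o(1)$, $T$ is $(K,\tilde O(d^{-1/2}))$-regular for an absolute constant $K$. Hence, for $n$ as in Theorem~\ref{thm:alg}, the algorithm has relative error $\tilde O(d^{3/2}/n+d^{-1/2})$ with probability $1-o(1)$.
\end{corollary}

\begin{thebibliography}{99}
\bibitem[Arora et~al.(2016)]{Arora} Arora, S., Li, Y., Liang, Y., Ma, T., and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. \emph{TACL}, 4.
\bibitem[Baroni and Zamparelli(2010)]{BZ} Baroni, M. and Zamparelli, R. (2010). Nouns are vectors, adjectives are matrices. In \emph{EMNLP}.
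\bibitem[Bollegala et~al.(2018)]{BYK} Bollegala, D., Yoshida, Y., and Kawarabayashi, K. (2018). Using $k$-way co-occurrences for learning word embeddings. In \emph{AAAI}.
\bibitem[Bride et~al.(2015)]{BVA} Bride, A., Van de Cruys, T., and Asher, N. (2015). A generalisation of lexical functions for composition in distributional semantics. In \emph{ACL}.
\bibitem[Bryant(2003)]{Bry} Bryant, R. (2003). Some remarks on $G_2$-structures. arXiv:math/0305124.
\bibitem[Chiantini and Ottaviani(2012)]{CO} Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.}, 33.
\bibitem[Frandsen and Ge(2019)]{FG} Frandsen, A. and Ge, R. (2019). Understanding composition of word embeddings via tensor decomposition. arXiv:1902.00613.
\bibitem[Hsu et~al.(2012)]{HKL} Hsu, D., Kakade, S., and Liang, P. (2012). Identifiability and unmixing of latent parse trees. arXiv:1206.3137.
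\bibitem[Janson(1997)]{Jan} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Kueng et~al.(2017)]{KRT} Kueng, R., Rauhut, H., and Terstiege, U. (2017). Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42.
\bibitem[Lu et~al.(2023)]{LYC} Lu, J., Yin, J., and Cai, T. (2023). Knowledge graph embedding with electronic health records data via latent graphical block model. arXiv:2305.19997.
\bibitem[Montanaro(2013)]{Mon} Montanaro, A. (2013). Weak multiplicativity for random quantum channels. \emph{Comm. Math. Phys.}, 319.
\bibitem[Netrapalli et~al.(2013)]{NJS} Netrapalli, P., Jain, P., and Sanghavi, S. (2013). Phase retrieval using alternating minimization. In \emph{NIPS}.
\bibitem[Pinelis(1994)]{Pin} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22.
\bibitem[Polajnar et~al.(2014)]{PFC} Polajnar, T., F\u{a}g\u{a}r\u{a}\c{s}an, L., and Clark, S. (2014). Reducing dimensions of tensors in type-driven distributional semantics. In \emph{EMNLP}.
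\bibitem[Tropp(2012)]{Tro} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\bibitem[Vecchi et~al.(2017)]{VMZB} Vecchi, E., Marelli, M., Zamparelli, R., and Baroni, M. (2017). Spicy adjectives and nominal donkeys. \emph{Cognitive Science}, 41.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Omitted proofs for Section~\ref{sec:ident}}\label{app:ident}

We first exhibit a rigid tensor, then rule out affine symmetries, and then combine the two to prove Theorem~\ref{thm:main}. Twins are treated last.

\subsection{Rigidity}

The derivative of $F_T$ in direction $X$ is $2f_X$, where
\[
f_X(x,y)=X\big(x,y,x+y+T(x,y,\cdot)\big).
\]
Let $m=\lceil\sqrt d\rceil$, so that $m+1\le d$ for $d\ge 3$, and put
\[
\mathcal V=\{0\}\cup\{\pm e_j:j\le d\}\cup\{e_i+e_j:i\le m+1,\ i<j\le d\}.
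\]
This set has $1+(m+3)d-\binom{m+2}2$ elements.

\begin{lemma}\label{lem:grid}
For almost every $T$, the following holds for every $l$ and $X$. If $f_X(x,y)=0$ for all $x,y\in\mathcal V$ with $x_l=0$, then $X_i=0$ for all $i\ne l$.
\end{lemma}

\begin{proof}
For fixed $l$, the claim says that a matrix depending polynomially on $T$ has full column rank. It is therefore enough to find one $T$ for each $l$. Choose $J\subseteq\{1,\dots,m+1\}\setminus\{l\}$ of size $m$. Choose an injection $k\mapsto(\alpha_k,\beta_k)$ from $\{1,\dots,d\}$ to $J\times J$ with $\alpha_k=\beta_k=k$ for $k\in J$. Define $T(x,y,e_k)=x_{\alpha_k}y_{\beta_k}$.

Set $x_l=0$. The slice $X_l$ then plays no role, so we set it to zero and show that $X=0$. The values on $\mathcal V$ of a polynomial of degree at most two determine its coefficients of $y_j$ and of $y_iy_j$ for all $i\in J$ and all $j$. The same is true in the variables $x_j$, $j\neq l$, using the points of $\mathcal V$ with $x_l=0$. Applying this in each argument of $f_X$, the terms of bidegree $(2,1)$, $(1,2)$ and $(2,2)$ give
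\begin{align}
&X_{ijk}=-X_{kji}\quad\text{if $i,k\ne l$ and at least one of $i,k$ is in $J$},\label{r1}\\
&X_{ijk}=-X_{ikj}\quad\text{if at least one of $j,k$ is in $J$},\label{r2}\\
&\textstyle\sum_{i,j,k}X_{ijk}\,x_ix_{\alpha_k}y_jy_{\beta_k}=0\quad\text{identically.}\label{r3}
\end{align}

Fix $i\notin J$. The terms of \eqref{r3} containing $x_i$ give $\sum_{j,k}X_{ijk}x_{\alpha_k}y_jy_{\beta_k}=0$. A monomial with $j\notin J$ occurs only once, so $X_{ijk}=0$ for $j\notin J$. By \eqref{r2}, also $X_{ijk}=0$ for $j\in J$, $k\notin J$. The remaining monomials $x_ky_jy_k$ with $j,k\in J$ are distinct. Hence $X_i=0$. By \eqref{r1}, it follows that $X_{ijk}=0$ unless $i\in J$ and $k\in J\cup\{l\}$.

Next fix $j\notin J$. The terms of \eqref{r3} containing $y_j$ give
\[
\sum_{i,k\in J}X_{ijk}x_ix_ky_k+x_{\alpha_l}y_{\beta_l}\sum_{i\in J}X_{ijl}x_i=0 .
\]
If we set $y_k=1$ for all $k\in J$, the first sum vanishes by \eqref{r1}. So $X_{ijl}=0$ for all $i$. The monomials in the first sum are distinct, so its coefficients vanish too.

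By \eqref{r2}, $X$ is now supported on $J^3$, and it is alternating by \eqref{r1} and \eqref{r2}. The monomials $x_ix_ky_jy_k$ with $i,j,k$ distinct are all different, so \eqref{r3} gives $X=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By \eqref{eq:slice}, the tuples $X^l=e_l\otimes\Lambda$ always solve \eqref{eq:rigid}. So rigidity means that this linear system has rank $d^4-d^2$, the largest possible. By analyticity and Fubini's theorem, it suffices to attain this rank at one choice of embeddings and tensor.

Take as embeddings the set $\mathcal V$, together with $d+1$ affinely independent vectors having no zero coordinate. This uses at most $(m+4)d-1\le n-1$ words. Choose the remaining embeddings so that $\sum_wv_w=0$.

Let $p^\epsilon(T)$ be the table for the embeddings $\epsilon v_w$ and the tensor $T/\epsilon$. Then $p_{ab}^\epsilon(T)=\E_c[\pi_a(\epsilon c)\pi_b(\epsilon M_{v_a}c)]$, with $\pi$ and $M$ unscaled, and this is analytic in $(\epsilon,T)$. We have
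\[
n\pi_b(\epsilon z)=1+\epsilon\inner{v_b,z}+\frac{\epsilon^2}2\Big(\inner{v_b,z}^2-\frac1n\sum_w\inner{v_w,z}^2\Big)+O(\epsilon^3).
\]
Since $\E c=0$ and $\E cc^\top=I/d$, it follows that
\[
n^2p^\epsilon_{ab}(T)=1+\frac{\epsilon^2}{2d}\Big(F_T(v_a,v_b)-\frac1n\sum_wF_T(v_a,v_w)+\|v_a\|^2-\frac1n\sum_w\|v_w\|^2\Big)+O(\epsilon^3).
\]
So after rescaling, the system \eqref{eq:rigid} converges as $\epsilon\to0$ to the same system with $Dp_{ab}(T)[X]$ replaced by $f_X(v_a,v_b)-\frac1n\sum_wf_X(v_a,v_w)$. Rank is lower semicontinuous, so it suffices to treat this limit, with $T$ as in Lemma~\ref{lem:grid}.

Subtracting the equation for $v_b=0$ removes the average over $w$. Thus any solution satisfies
\begin{equation}\label{eq:limit}
x_{l'}f_{X^l}(x,y)=x_lf_{X^{l'}}(x,y)\qquad\text{for all embeddings }x,y.
\end{equation}
If $x_l=0$, this gives $f_{X^l}(x,y)=0$: either $x=0$, or we can choose $l'$ with $x_{l'}\ne0$. By Lemma~\ref{lem:grid}, $X^l=e_l\otimes\Lambda_l$ for some matrix $\Lambda_l$.

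For the $d+1$ embeddings $x$ with no zero coordinate, \eqref{eq:limit} now reads
\[
y^\top(\Lambda_l-\Lambda_{l'})\big(x+y+T(x,y,\cdot)\big)=0 .
\]
This is affine in $x$, so it holds for all $x$. Hence $f_X$ vanishes on $\mathcal V\times\mathcal V$ for $X=e_1\otimes(\Lambda_l-\Lambda_{l'})$. Lemma~\ref{lem:grid}, applied with the index $2$, gives $\Lambda_l=\Lambda_{l'}$.
\end{proof}

\subsection{Affine symmetries}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Fix a word $a$ and write $h(M)=(h_{ab}(M))_b$. Since $v_a\ne0$, the matrix $M_{v_a}$ takes every value as $T$ varies. The hypothesis therefore gives
\begin{equation}\label{eq:sym}
h(\mathcal BM+C_a)=h(M)\quad\text{for all }M,\qquad C_a=I-\mathcal BI+\sum_iv_a(i)\Delta_i .
\end{equation}
We first show that $C_a=0$ by studying $h$ at infinity.

Given a matrix $N\ne0$, group the words into classes according to the value of $N^\top v_w$. For almost every $c$, a single class maximizes $\inner{v_w,Nc}$. Call a class $\mathcal K$ \emph{active} if the set $\Sigma$ of such $c$ for $\mathcal K$ has positive measure. Active classes correspond to vertices of the convex hull of the points $N^\top v_w$. This hull is not a point, so there are at least two. By dominated convergence, for $w\in\mathcal K$,
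\begin{equation}\label{eq:inf}
\lim_{t\to\infty}h(M+tN)_w=\E_c\left[1_\Sigma(c)\,\pi_a(c)\frac{e^{\inner{v_w,Mc}}}{\sum_{w'\in\mathcal K}e^{\inner{v_{w'},Mc}}}\right].
\end{equation}
The support of this limit is the union of the active classes, and the total mass of each class does not depend on $M$. If $\mathcal K=\{b,b'\}$ and $u=v_b-v_{b'}$, then the masses of $b$ and $b'$ differ by $\theta_\Sigma(M^\top u)$, where
\[
\theta_\Sigma(q)=\E_c\big[1_\Sigma(c)\,\pi_a(c)\tanh(\inner{q,c}/2)\big].
\]
Note that $\theta_\Sigma$ is odd.

Let $[v_b,v_{b'}]$ be an edge of the convex hull of the embeddings, and let $u=v_b-v_{b'}$. The normal cone of this edge has nonempty interior in $u^\perp$. By general position we can choose $z$ in it such that $b,b'$ form the only tie among the numbers $\inner{v_w,z}$. For $N=ze_1^\top$, the active classes are $\{b,b'\}$, with $\Sigma=\{c_1>0\}$, and a singleton $\{b''\}$. Since $\theta_\Sigma(e_1)>0=\theta_\Sigma(0)$, the masses of $b$ and $b'$ both vary with $M$.

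By \eqref{eq:sym}, the direction $\mathcal BN$ and base point $\mathcal BM+C_a$ give the same limit. The active classes of $\mathcal BN$ therefore partition $\{b,b',b''\}$ into at least two parts. Neither $\{b\}$ nor $\{b'\}$ is a part, because a class has constant mass. So $\{b,b'\}$ is a class of $\mathcal BN$, with some set $\Sigma'$, and
\[
\theta_\Sigma(M^\top u)=\theta_{\Sigma'}\big((\mathcal BM)^\top u+q_0\big),\qquad q_0=C_a^\top u .
\]
The left side is odd in $M$, and $(\mathcal BM)^\top u$ ranges over $\R^d$. Hence $\theta_{\Sigma'}(q+q_0)=-\theta_{\Sigma'}(-q+q_0)=\theta_{\Sigma'}(q-q_0)$ for all $q$. If $q_0\ne0$, then
\[
\theta_{\Sigma'}(q)=\lim_{k\to\infty}\theta_{\Sigma'}(q+2kq_0)=\E_c[1_{\Sigma'}(c)\,\pi_a(c)\operatorname{sign}\inner{q_0,c}]
\]
is constant, which is impossible since $\theta_\Sigma$ is not. Thus $C_a^\top u=0$. The edge directions span $\R^d$, so $C_a=0$.

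Now differentiate \eqref{eq:sym} at $M=0$. Let $\bar v$ be the mean embedding and $\mu_a=\E_c[\pi_a(c)c]$. Then $Dh_{ab}(0)[M]=\frac1n\inner{v_b-\bar v,M\mu_a}$, so $(\mathcal BM-M)\mu_a=0$ for all $a$ and $M$. The vectors $\mu_a$ span $\R^d$, because for every unit vector $z$,
\[
\sum_a\inner{v_a,z}\inner{\mu_a,z}=\E_c\big[\inner{\nabla\log Z(c),z}\inner{c,z}\big]>0 .
\]
To see the inequality, pair $c$ with its reflection in $z^\perp$ and use the strict convexity of $\log Z$. Therefore $\mathcal B$ is the identity. Finally, $C_a=0$ now says that $\sum_iv_a(i)\Delta_i=0$ for all $a$, so every $\Delta_i$ is zero.
\end{proof}

\subsection{Global uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 2, the row sums $\sum_bp_{ab}=\E_c\pi_a(c)$ do not depend on $T$, so $Dp$ has rank at most $n(n-1)$. It attains its maximum rank on an open set of full measure, where the constant rank theorem gives the claim.

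For part 1, fix embeddings in general position for which almost every tensor is rigid. At a rigid tensor $Dp$ is injective. Indeed, if $Dp[X]=0$, then the tuple $(X,\dots,X)$ solves \eqref{eq:rigid}, so $X=e_1\otimes\Lambda=e_2\otimes\Lambda$ and $X=0$. We can therefore select $d^3$ entries of the table forming a map $\psi$ with $\det D\psi\ne0$ almost everywhere.

Cover the regular points of $\psi$ by countably many open balls $U_j$ on each of which $\psi$ is an analytic diffeomorphism onto its image. By Sard's theorem the critical values of $\psi$ have measure zero, and so does their preimage in each $U_j$. Hence for almost every $T$, both $T$ and every $T'$ with $p(T')=p(T)$ lie in $\bigcup_jU_j$. Each such $T'$ is then the image of $T$ under one of the maps $(\psi|_{U_{j'}})^{-1}\circ\psi|_{U_j}$. The domains of these maps have countably many connected components in total.

Suppose that uniqueness does not hold almost everywhere. Then for one of these maps $\Theta$, restricted to one component $U$, we have $\Theta(T)\ne T$ and $p(\Theta(T))=p(T)$ on a set of positive measure. By analyticity, $p\circ\Theta=p$ throughout $U$.

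Let $T\in U$ be rigid, let $N$ be a matrix, and put $X^l=D\Theta(T)^{-1}[e_l\otimes N]$. By the chain rule,
\[
Dp(T)[X^l]=Dp(\Theta(T))[e_l\otimes N].
\]
Applying \eqref{eq:slice} at $\Theta(T)$ shows that the $X^l$ solve \eqref{eq:rigid}. So $X^l=e_l\otimes\Lambda$, with $\Lambda$ independent of $l$. In other words, $D\Theta(T)$ applies one invertible linear map $\mathcal B(T)$ to each slice separately. By continuity this holds at every $T\in U$.

On a box inside $U$, the slice $\Theta(T)_i$ is therefore a function of $T_i$ alone, with derivative $\mathcal B(T)$. Taking $i=1$ and $i=2$ shows that $\mathcal B(T)$ depends only on $T_1$ and also only on $T_2$. So it is constant, and $\Theta(T)_i=\mathcal BT_i+\Delta_i$. By analyticity this formula holds throughout $U$, and the affine map it defines preserves $p$ on the whole space. By Lemma~\ref{lem:affine} it is the identity, a contradiction.
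\end{proof}

\subsection{Twins}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Fix $x\neq0$. Let $\nu_x$ be the image under $c\mapsto M_xc$ of the measure on the sphere with density $e^{\inner{x,c}}$. Then $p^\infty_T(x,\cdot)$ is the Laplace transform of the compactly supported measure $\nu_x(dz)/(g(1)g(\|z\|^2))$, so it determines $\nu_x$. By symmetry, the first two moments of $\nu_x$ are $\lambda_1M_xx$ and $M_x(\lambda_2I+\lambda_3xx^\top)M_x^\top$, where the $\lambda_i$ depend only on $\|x\|$ and $\lambda_1,\lambda_2>0$. Thus $p_T^\infty$ determines $M_xx$ and $M_xM_x^\top$, which is the same as determining $F_T$. This proves that (i) implies (ii).

Conversely, assume (ii). The matrices $[x\ \ M_x^\top]$ and $[x\ \ M_x'^\top]$ then have the same Gram matrix, so some orthogonal matrix $O_x$ fixes $x$ and satisfies $M_x'=M_xO_x^\top$. The substitution $c\mapsto O_xc$ gives (i).

Separating (ii) by bidegree gives $(T-T')(x,y,x)=0$, $(T-T')(x,y,y)=0$ and $\|T(x,y,\cdot)\|^2=\|T'(x,y,\cdot)\|^2$. These conditions are equivalent to (iii).

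By (iii), the tensors with a twin are the sums $U+\Omega$ in which $\Omega\ne0$ is alternating and
\begin{equation}\label{eq:syz}
\sum_kU(x,y,e_k)\,\Omega(x,y,e_k)=0\quad\text{identically.}
\end{equation}
This set is semialgebraic. Let $E$ be the span of the vectors $\Omega(x,y,\cdot)$, and let $r=\dim E$. Then $\Omega$ depends only on the projections of its arguments to $E$. Every alternating three-form in dimension at most four is decomposable, so $r=3$ or $r\ge5$.

\emph{The case $r=3$.} Write bars for projections to $E$, so that $\Omega(x,y,\cdot)=t\,\bar x\times\bar y$ with $t\neq0$. Equation \eqref{eq:syz} says that the projection $\bar U$ of $U(x,y,\cdot)$ equals $\alpha\bar x+\beta\bar y$ for rational functions $\alpha,\beta$. We have $\alpha\,\bar x\times\bar y=\bar U\times\bar y$, and the coordinates of $\bar x\times\bar y$ have no common factor. So $\alpha$ is a polynomial, and by degree it is a linear form in $y$. Likewise $\beta$ is a linear form in $x$. The tensors in this case are therefore exactly
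\[
T(x,y,\cdot)=t\,\bar x\times\bar y+\alpha(y)\bar x+\beta(x)\bar y+U'(x,y),
\]
where $U'$ is any bilinear map into $E^\perp$. Including the choice of $E$, the number of parameters is
\[
3(d-3)+1+2d+d^2(d-3)=d^3-(3d^2-5d+8).
\]
Given $E$ with an orientation, $T$ determines the other parameters. Generically it also determines $E$. Indeed, for $z\in E$ the quadratic form $x\mapsto T(x,x,z)$ vanishes on $z^\perp$. For fixed $z\notin E$, this property imposes $\binom d2$ independent affine conditions on $U'$. The direction of $z$ has only $d-1<\binom d2$ parameters, so for generic $U'$ no $z\notin E$ has the property. This case thus has codimension exactly $3d^2-5d+8$.

\emph{The case $r\ge5$.} The bilinear forms $\Omega(x,y,e_k)$ span a space of dimension $r$. Fix a monomial order and choose a basis with distinct leading monomials. Each leading monomial has $d^2$ monomial multiples of bidegree $(2,2)$, and any two have at most $d$ in common. Each such multiple is the leading monomial of the left side of \eqref{eq:syz} for some $U$. So \eqref{eq:syz} imposes at least $rd^2-\binom r2d$ independent conditions on $U$. The choice of $\Omega$ has at most $r(d-r)+\binom r3$ parameters. The codimension is therefore at least
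\[
rd^2-\tbinom r2d-r(d-r)-\tbinom r3 .
\]
This is concave in $r$ on $[5,d]$. Its values at the endpoints are $5d^2-15d+15$ and $(d^3+3d^2-d)/3$, and both exceed $3d^2-5d+8$ for $d\ge5$.
\end{proof}

\section{Omitted proofs for Sections~\ref{sec:learn} and~\ref{sec:verify}}\label{app:learn}

For a random variable $X$, write $X\prec t$ if $(\E|X|^q)^{1/q}\le C(q\log d)^Ct$ for all $q\ge2$, with $C$ depending only on $K$. Such bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many variables, and they imply $|X|=\tilde O(t)$ with probability $1-d^{-\omega(1)}$. The concentration inequalities we use are collected in Section~\ref{app:aux}.

The first condition of Definition~\ref{def:reg} gives $\|T(x,\cdot,\cdot)\|\le K\|x\|/\sqrt d$ and $\|T(x,\cdot,\cdot)\|_F\le K\|x\|$, and similarly in the other two arguments. So every $d^2\times d$ flattening of $T$ has spectral norm at most $K$. Together with the second condition, this gives $\sqrt d/K\le\|T\|_F\le K\sqrt d$.

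We can write
\begin{equation}\label{eq:Q}
Q(x,y)=\tfrac12(\|x\|^2-d)+y^\top M_xx+\tfrac12\inner{M_xM_x^\top,H_y}.
\end{equation}
For independent standard Gaussians $x,y$, each term has second moment $O(d)$. By hypercontractivity, $Q\prec\sqrt d$, and $|Q|\le\sqrt d\log^3d$ with probability $1-d^{-\omega(1)}$.

\subsection{Expansion of the phrase table}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Call $(x,y)$ \emph{good} if $\|x\|,\|y\|\le2\sqrt d$ and $|Q(x,y)|\le\sqrt d\log^3d$. With probability $1-d^{-\omega(1)}$, all pairs $(v_a,v_b)$ with $a\ne b$ are good and the mean embedding satisfies $\|\bar v\|\le1$. Define $R=d(p_T^\infty-1)-Q$ on good pairs and $R=0$ elsewhere.

Fix a good pair, and put $M=M_x$ and $u=x+M^\top y$. Then $\|M\|=O(1)$ and $\|u\|=O(\sqrt d)$. We have $p_T^\infty(x,y)=\E_c\rho(c)$, where
\[
\rho(c)=\exp\big(\inner{u,c}-\tfrac12-\tfrac12\|Mc\|^2\big).
\]
For any vector $u$ of norm $O(\sqrt d)$,
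\begin{equation}\label{eq:mgf}
\E_ce^{\inner{u,c}}=\sum_{j\ge0}\frac{(\|u\|^2/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}=e^{\|u\|^2/2d}+O(1/d).
\end{equation}
In particular $\E_c\rho^2=O(1)$.

\emph{The bound on $R$.} Let $\zeta(c)=\frac12(\|Mc\|^2-\|M\|_F^2/d)$. On the sphere this is a quadratic form given by a traceless matrix of norm $O(1)$, so $\E\zeta^4=O(d^{-2})$. The matrix $\E_c[e^{\inner{u,c}}cc^\top]$ has norm $O(1/d)$ by Cauchy--Schwarz. By symmetry it is a multiple of $I$ plus a multiple of $uu^\top$. Hence $\E_c[e^{\inner{u,c}}\zeta]=O(1/d)$. Using $e^{-\zeta}=1-\zeta+O(\zeta^2)$ and \eqref{eq:mgf}, we obtain $p_T^\infty=e^{Q/d}+O(1/d)$. Thus $|R|=O(1+Q^2/d)=\tilde O(1)$.

\emph{The finite vocabulary.} Condition on $(v_a,v_b)=(x,y)$, and write $Z(z)=ne^{\|z\|^2/2}(1+\xi(z))$. By Jensen's inequality, $1+\xi(z)\ge\exp(\inner{\bar v,z}-\|z\|^2/2)$. When $\|\bar v\|\le1$, this is bounded below by a constant for $z=c$ and $z=Mc$. In that case
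\[
n^2p_{ab}=\E_c\frac{\rho(c)}{(1+\xi(c))(1+\xi(Mc))}
=\E_c\Big[\rho(c)\Big(1-\xi(c)-\xi(Mc)+O\big(\xi(c)^2+\xi(Mc)^2\big)\Big)\Big].
\]
Let $L\in\{I,M\}$. Then $\xi(Lc)=\frac1n\sum_w\gamma_{v_w}(c)$, where $\gamma_v(c)=e^{\inner{v,Lc}-\|Lc\|^2/2}-1$. Regard $\gamma_v$ as an element of the Hilbert space with squared norm $\E_c[\rho\gamma_v^2]$. For Gaussian $v$ it has mean zero and second moment $O(1)$. By \eqref{eq:mgf}, its norm is $O(1)$ whenever $\|v\|\le2\sqrt d$. Truncating to this event changes its mean by $e^{-\Omega(d)}$, and the two conditioned words contribute $O(1/n)$ to the average. Hoeffding's inequality in Hilbert space gives
\[
\E_c[\rho(c)\,\xi(Lc)^2]=\tilde O(1/n)
\]
with probability $1-d^{-\omega(1)}$.

For the linear term, let $c'$ be an independent copy of $c$ and put $t=\inner{Lc,Lc'}$. The variance over $v$ of $\E_c[\rho\gamma_v]$ is
\[
\E_{c,c'}\big[\rho(c)\rho(c')(e^t-1)\big]\le\|L\,\E_c[\rho(c)c]\|^2+O\big((\E t^4)^{1/2}\big)=O(1/d).
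\]
Here we used $\|\E_c[\rho(c)c]\|^2\le\E_c\rho^2/d$. With the same truncation, Bernstein's inequality gives $|\E_c[\rho(c)\xi(Lc)]|=\tilde O((nd)^{-1/2})$ with probability $1-d^{-\omega(1)}$.

Thus $n^2p_{ab}=p_T^\infty(v_a,v_b)\pm\tilde O((nd)^{-1/2})$, and the same holds for $n^2\hat p_{ab}$. Multiply by $d$ and take a union bound over $a,b$.
\end{proof}

\subsection{Analysis of the algorithm}

Put $f=Q+R$, so that $f\prec\sqrt d$. Let $G_0$ and $S_0$ be defined like $\hat G$ and $\hat S$, with $f(v_a,v_b)$ in place of $Y_{ab}$. They depend on disjoint sets of embeddings and so are independent. Below, $x$ and $y$ are independent standard Gaussian vectors.

\begin{lemma}\label{lem:replace}
With probability $1-d^{-\omega(1)}$, $\|\hat G-G_0\|=\tilde O(\sqrt{d/n})$ and $\|\hat S-S_0\|_F=\tilde O(d/\sqrt n)$.
\end{lemma}

\begin{proof}
With this probability, $\tau=\max_{a\ne b}|Y_{ab}-f(v_a,v_b)|=\tilde O(\sqrt{d/n})$, and $\|\frac1r\sum_{w\in V_i}v_wv_w^\top\|=O(1)$ for each $i$. Since $\pm H_x\otimes H_y\preceq(xx^\top+I)\otimes(yy^\top+I)$, we get $\|\hat G-G_0\|=O(\tau)$. If $\|W\|_F=\|z\|=1$, then the average over $a,b$ of
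\[
|v_a^\top WH_{v_b}z|\le|v_a^\top Wv_b|\,|\inner{v_b,z}|+|v_a^\top Wz|
\]
is $O(1)$ by Cauchy--Schwarz. So $\|\hat S-S_0\|=O(\tau)$, and this matrix has rank at most $d$.
\end{proof}

We next compute the means. By \eqref{eq:Q}, $\E_y[QH_y]=M_xM_x^\top$. Expanding $M_x=I+\sum_ix_iT_i$ gives
\begin{equation}\label{eq:means}
\E G_0=G+G^\Gamma+E_G,\qquad\E S_0=\bT+\bT^\sharp+E_S ,
\end{equation}
where $\bT^\sharp_{ij,k}=T_{ikj}$, $E_G=\E[R\,H_x\otimes H_y]$ and $E_S=\E[R\,x\otimes H_y]$. Viewed as random vectors, $x$, $H_x$ and their products with $H_y$ have covariance at most $4I$. Cauchy--Schwarz therefore gives $\|E_G\|_F,\|E_S\|_F=\tilde O(1)$. For the same reason, $\E_x[Rx]$, $\E_x[RH_x]$ and $\E_y[RH_y]$ have Frobenius norm $\tilde O(1)$, uniformly in the other variable. In particular,
\[
B(x):=\E_y[fH_y]\quad\text{satisfies}\quad\|B(x)\|\prec1 .
\]

\begin{lemma}\label{lem:G}
$\|G_0-\E G_0\|\prec d^{3/2}/n+\sqrt{d/n}$.
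\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:avg} three times. Since $Q$ is quadratic in $x$, the matrix $\E_x[QH_x]$ is its Hessian in $x$. This equals $L_yL_y^\top-(\inner{T_i,T_{i'}})_{i,i'}$, where $L_y=I+T(\cdot,y,\cdot)$. Hence $\|\E_x[fH_x]\|\prec1$. Applying Lemma~\ref{lem:avg} to the scalar $f$, we find that
\[
A(y)=\frac1r\sum_{a\in V_1}f(v_a,y)H_{v_a}\quad\text{satisfies}\quad\|A(y)\|\prec1+d/\sqrt n .
\]
Now $G_0=\frac1r\sum_{b\in V_2}A(v_b)\otimes H_{v_b}$. By Lemma~\ref{lem:avg}, its distance from $\E_y[A(y)\otimes H_y]$ is $\prec(1+d/\sqrt n)\sqrt{d/n}$. That conditional mean equals $\frac1r\sum_{a\in V_1}H_{v_a}\otimes B(v_a)$. By Lemma~\ref{lem:avg} again, its distance from $\E G_0$ is $\prec\sqrt{d/n}$.
\end{proof}

\begin{lemma}\label{lem:S}
Let $N=S_0-\E S_0$. For every fixed $d^2\times d^2$ matrix $\Phi$,
\[
\E\|\Phi N\|_F^2=\tilde O(d/n)\big(\|\Phi\|_F^2+d\|\Phi\|^2\big).
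\]
\end{lemma}

\begin{proof}
View a row of $\Phi$ as a $d\times d$ matrix $W$. The corresponding row of $\Phi S_0$ is the average of $f(x,y)\,x^\top WH_y$ over an $r\times r$ grid. Terms that share neither a row nor a column of the grid are independent. So the variance is at most
\begin{equation}\label{eq:var}
\frac1r\E\|x^\top WB(x)\|^2+\frac1r\E\|\beta(y)^\top WH_y\|^2+\frac1{r^2}\E\big[f^2\|x^\top WH_y\|^2\big],
\end{equation}
where $\beta(y)=\E_x[fx]$. We have $\|W^\top x\|\prec\|W\|_F$ and $x^\top Wy\prec\|W\|_F$. The first and third terms are therefore $\tilde O(1/n)\|W\|_F^2$ and $\tilde O(d^2/n^2)\|W\|_F^2$.

For the middle term, reading off the part of $Q$ linear in $x$ gives
\[
\beta_i(y)=y_i+\inner{T_i,H_y}+\E_x[Rx_i].
\]
Thus $\|\beta\|\prec\sqrt d$. We claim that $\beta^\top Wy\prec\|W\|_F+|\tr W|$. This is immediate for the first and last parts of $\beta$. The remaining part is $\sum_{i,j}W_{ij}\inner{T_i,H_y}y_j$. Its Hermite expansion has a cubic term with coefficient tensor $(\sum_iW_{ij}T_{ikl})_{j,k,l}$ and a linear term with coefficient vector $(\sum_{i,j}W_{ij}(T_{ijl}+T_{ilj}))_l$. Both have norm at most $2K\|W\|_F$, so hypercontractivity proves the claim.

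Since $\beta^\top WH_y=(\beta^\top Wy)y^\top-\beta^\top W$, the sum \eqref{eq:var} is $\tilde O(d/n)(\|W\|_F^2+(\tr W)^2)$. Now sum over the rows of $\Phi$, using $\sum(\tr W)^2=\|\Phi\operatorname{vec}(I)\|^2\le d\|\Phi\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $\delta=d^{3/2}/n+d^{-1/2}$, and note that $\sqrt{d/n}\le\delta$. For symmetric matrices $A,A'$, we have $\|\phi(A)-\phi(A')\|=O(\|A-A'\|)$ in both the spectral and the Frobenius norm. This follows from Fourier inversion and the bound $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$.

The nonzero eigenvalues of $G$ lie in $[K^{-2},K^2]$, so $P=\phi(G)$ is the projection onto the column space of $\bT$. By \eqref{eq:means},
\[
\hat\bT-\bT=\phi(\hat G)(\hat S-S_0+E_S)+\big(\phi(\hat G)-P\big)(\bT+\bT^\sharp)+P\bT^\sharp+\phi(\hat G)N .
\]
We bound the Frobenius norms of the four terms.

The first is $\tilde O(\sqrt d\,\delta)$ by Lemma~\ref{lem:replace}.

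For the second, Lemmas~\ref{lem:replace} and~\ref{lem:G} give $\|\phi(\hat G)-\phi(G+E_G)\|\le O(\eta)+\tilde O(\delta)$. Also $\|\phi(G+E_G)-P\|_F=\tilde O(1)$. The matrix $\bT+\bT^\sharp$ has Frobenius norm $O(\sqrt d)$ and spectral norm $O(1)$. So this term is at most $\sqrt d\,(O(\eta)+\tilde O(\delta))$.

For the third, $\bT^\top\bT^\sharp=(\sum_iT_i^2)^\top$, so $\|P\bT^\sharp\|_F\le K\|\bT^\top\bT^\sharp\|_F\le K\sqrt d\,\eta$.

For the fourth, let $\Phi=\phi(G_0)$, which is independent of $N$. If $C$ is large enough, Lemma~\ref{lem:G} gives $\|G_0-E_G-G\|<K^{-2}/2$ with probability $1-o(1)$. On this event $\phi(G_0-E_G)$ has rank at most $d$ by Weyl's inequality, so $\|\Phi\|_F\le\sqrt d+\tilde O(1)$. Apply Lemma~\ref{lem:S} to $\Phi$, conditionally on $G_0$, and also to the identity. By Markov's inequality, at the cost of a logarithmic factor, with probability $1-o(1)$,
\[
\|\Phi N\|_F=\tilde O(d/\sqrt n),\qquad\|N\|_F=\tilde O(d^{3/2}/\sqrt n).
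\]
By Lemma~\ref{lem:replace},
\[
\|\phi(\hat G)N\|_F\le\|\Phi N\|_F+\|\phi(\hat G)-\Phi\|\,\|N\|_F=\tilde O\big(d/\sqrt n+d^2/n\big)=\tilde O(\sqrt d\,\delta).
\]
Adding the four bounds and dividing by $\|T\|_F\ge\sqrt d/K$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For unit vectors, $T(x,y,z)\sim N(0,d^{-2})$. A union bound over a $1/6$-net of each of the three spheres gives the first condition of Definition~\ref{def:reg}. The singular values of the Gaussian matrix $\bT$ are $1\pm O(d^{-1/2})$ with high probability, which gives the second.

For the third, let $t_k=T(\cdot,\cdot,e_k)$. Up to a permutation of columns, $G^\Gamma=\sum_kt_k\otimes t_k^\top$. Both this sum and $\sum_iT_i^2$ consist of $d$ independent matrices, each with norm $\prec1/d$ and with mean of norm $d^{-2}$. Symmetrization and the matrix Rademacher bound, applied to symmetric dilations, show that both sums have norm $\prec d^{-1/2}$.
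\end{proof}

\subsection{Auxiliary lemmas}\label{app:aux}

\paragraph{Standard inequalities}
We use Bernstein's inequality, symmetrization, concentration of Lipschitz functions on the sphere, and the usual bounds on singular values of Gaussian matrices; see \citet{Ver}. We also use the following three results.
\begin{enumerate}
\item Hypercontractivity \citep{Jan}. A polynomial $X$ of degree $k$ in Gaussian variables satisfies $(\E|X|^q)^{1/q}\le(q-1)^{k/2}(\E X^2)^{1/2}$ for $q\ge2$.
\item Hoeffding's inequality in Hilbert space \citep{Pin}. Independent mean-zero vectors $X_1,\dots,X_n$ of norm at most $L$ satisfy $\Pr[\|\sum X_i\|\ge t]\le2\exp(-t^2/(2nL^2))$.
\item The matrix Rademacher bound \citep{Tro}. For fixed symmetric $m\times m$ matrices $A_i$ and independent uniform signs $\sigma_i$, $\Pr[\|\sum\sigma_iA_i\|\ge t]\le2m\exp(-t^2/(2\|\sum A_i^2\|))$.
\end{enumerate}

\begin{lemma}\label{lem:avg}
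Let $x_1,\dots,x_r$ be independent standard Gaussian vectors, with $d\le r\le d^K$. Let $A(\cdot)$ be a possibly random function, independent of the $x_i$, whose values are symmetric matrices of size at most $d$. If $\|A(x)\|\prec t$ for an independent standard Gaussian $x$, then
\[
\Big\|\frac1r\sum_iA(x_i)\otimes H_{x_i}-\E_x[A(x)\otimes H_x]\Big\|\prec t\sqrt{d/r}.
\]
The same holds with the two Kronecker factors exchanged.
\end{lemma}

\begin{proof}
Symmetrize conditionally on $A$, and apply the matrix Rademacher bound. It then suffices to show that $\|\sum_iA(x_i)^2\otimes H_{x_i}^2\|\prec t^2dr$. Since $H_x^2\preceq\|x\|^2xx^\top+I$, this norm is at most
\[
\max_i\|A(x_i)\|^2\Big(\max_i\|x_i\|^2\,\Big\|\sum_ix_ix_i^\top\Big\|+r\Big)\prec t^2dr .\qedhere
\]
\end{proof}

\end{document}
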